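\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\uu}{\mathbf{u}}

\title{Gramian balancing of the double exponential method\\
for the matrix sign function:\\
a mixed roundoff error bound linear in the resolvent norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose a two-pass version of the double exponential quadrature for the matrix sign function and analyze its roundoff error. The first pass over the sample points yields a unitary transformation and a diagonal scaling. The second evaluates the quadrature in the new coordinates. Both are parallel over the sample points and use only the working precision $\uu$. Let $\|A\|_2\le1$, let $\rho(A)$ be the spectral radius, and let $d_A$ be the distance from $A$ to the matrices whose sign is undefined. We assume the standard error bounds for linear solves, QR factorization and the SVD. With suitable quadrature parameters, if $\uu\lesssim d_A$, the computed matrix is $\sign(A+\Delta A)+E$ with $\|\Delta A\|_2\lesssim\uu$ and $\|E\|_F\lesssim\uu\rho(A)/d_A$. Here $\lesssim$ hides factors polynomial in the dimension and in $\log(1/\uu)$. Thus the part of the error that is not a backward error is linear in the resolvent norm. For diagonalizable matrices it is linear in the eigenvector condition number. We prove a bound of the same type for general sums of shifted inverses.
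\end{abstract}

\section{Introduction}

Let $A\in\mathbb{C}^{n\times n}$ have eigenvalues $\lambda_1,\ldots,\lambda_n$, none of them on the imaginary axis, and let $P_+$ and $P_-$ be its spectral projectors for the right and left half-planes. The \emph{matrix sign function} is $\sign(A)=P_+-P_-$. It is used to solve Sylvester and Riccati equations and to split eigenvalue problems \cite{Higham08}. With the resolvent $R(z)=(zI-A)^{-1}$, it can be written as
\begin{equation}
\sign(A)=\frac2\pi\int_0^\infty(t^2I+A^2)^{-1}A\,dt
=-\frac1\pi\int_0^\infty\{R(\ii t)+R(-\ii t)\}\,dt.
\label{eq:int}
\end{equation}
The 2-norm distance from $A$ to the nearest matrix whose sign is undefined is
\[
d_A=\Bigl(\max_{t\in\mathbb{R}}\|R(\ii t)\|_2\Bigr)^{-1}.
\]

Nakaya and Tanaka \cite{Nakaya21} applied the double exponential (DE) formula \cite{Takahasi74} to the first integral in \eqref{eq:int}. Their method is attractive because the sample points can be treated in parallel, but it loses accuracy on nonnormal matrices. Miyashita, Kudo and Yamamoto \cite{Miyashita24} studied this loss for diagonalizable $A=X\Lambda X^{-1}$. Their bound for the errors at the sample points is quartic in the condition number $\kappa_2(X)$, while their bound for the error in the summation is only linear. They suggested that partial fractions, that is, the second integral in \eqref{eq:int}, would lower the exponent from four to three.

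Partial fractions leave the main difficulty in place. Each shifted system is solved with its own backward error, so the computed resolvents do not belong to any one matrix near $A$. Their errors, of order $\uu\|A\|_2\|R(z)\|_2^2$, pass into the result, even when $\sign(A)$ is insensitive to perturbations of $A$. The same difficulty arises in other contour integral methods for matrix functions \cite{Hale08}.

In this paper, we show that one extra pass over the sample points removes the square, at the price of a single small backward error. Scale $A$ so that $\|A\|_2\le1$, and assume the standard error bounds for the basic matrix operations. We prove that if $\uu\lesssim d_A$ and the quadrature parameters are chosen suitably, then the computed matrix $\hat S$ satisfies
\begin{equation}
\hat S=\sign(A+\Delta A)+E,\qquad
\|\Delta A\|_2\lesssim\uu\|A\|_2,\qquad
\|E\|_F\lesssim\uu\,\frac{\rho(A)}{d_A}
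\label{eq:main}
\end{equation}
(Theorem~\ref{thm:sign}). The symbol $\lesssim$ hides factors polynomial in $n$ and $\log(1/\uu)$. No diagonalizability is needed. Up to the hidden factors, the hypothesis only asks that the sign be defined for all matrices within rounding distance of $A$. For diagonalizable $A$ with real eigenvalues, \eqref{eq:main} gives $\|E\|_F\lesssim\uu\kappa_2(X)\kappa_2(\Lambda)$, so $E$ depends on $\kappa_2(X)$ in the same way as the summation error in \cite{Miyashita24}. The algorithm applies to any sum of shifted inverses whose shifted matrices are numerically nonsingular (Theorem~\ref{thm:general}). For a converged trapezoidal rule on a circle, it computes $f(A+\Delta A)$ with an error of about $\uu$ times Cauchy's bound for $\|f(A)\|_2$ (Corollary~\ref{cor:circle}).

Note that \eqref{eq:main} is a mixed bound. The forward error also contains $\sign(A+\Delta A)-\sign(A)$, which reflects the conditioning of the problem. Also, $E$ is at the level of $\uu\|\sign(A)\|_2$ for some classes of matrices (Section~4), but we do not prove this for all $A$.

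Earlier error analyses of the sign function mostly concern Newton's iteration. Byers, He and Mehrmann \cite{Byers97} and Bai and Demmel \cite{Bai98} studied its use for invariant subspaces. Banks et al.\ \cite{Banks23} proved that polylogarithmically many bits suffice. Colbrook \cite[Corollary 3.4]{Colbrook26} reduced this to logarithmically many bits for diagonalizable matrices; the admissible $\uu$ there is an inverse polynomial of high degree in $\kappa_2(X)$. Newton's iteration needs fewer inversions than quadrature, but they are sequential. Horning and Nakatsukasa \cite{Horning22} showed that repeating a rational filter repairs the damage done to computed eigenpairs by an eigenvalue near a pole. Our choice of coordinates comes from systems theory. Mullis and Roberts \cite{Mullis76} and Hwang \cite{Hwang77} used Gramians to find realizations of digital filters with minimal roundoff noise, and the facts about Gramians and Hankel operators that we need are classical \cite{Moore81,Glover84}. The resolvent Gramian also appears in the theory of spectral dichotomy \cite{Godunov98}. Our contribution is to show that these coordinates can be computed from the inaccurate resolvents themselves, that passing to them costs only a backward error, and that quadrature in them satisfies \eqref{eq:main}.

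Section~2 describes the method, and Section~3 analyzes its roundoff error. Section~4 gives consequences and an example on the sharpness of the bound. Section~5 concludes. Three lemmas are proved in the Appendix.

\section{Balanced DE-based method for the matrix sign function}

We state the method for a general sum of shifted inverses,
\begin{equation}
r(A)=\sum_{k=1}^m w_kf_kR_k,\qquad R_k=R(z_k),\quad w_k>0,\quad |f_k|\le1,
\label{eq:rule}
\end{equation}
where the nodes $z_k$ are distinct and are not eigenvalues of $A$. Let $\phi(x)=\exp(\frac\pi2\sinh x)$. The DE formula with step size $h$ for the second integral in \eqref{eq:int} is the case $m=4N+2$ with
\begin{equation}
\text{nodes }\pm\ii\phi(jh),\qquad\text{weights }\frac h\pi\phi'(jh)\qquad(-N\le j\le N),\qquad f_k=-1.
\label{eq:DE}
\end{equation}
Define the stacked matrix $K$ and the two \emph{Gramians} $H$ and $G$ by
\[
K=\begin{pmatrix}\sqrt{w_1}R_1\\ \vdots\\ \sqrt{w_m}R_m\end{pmatrix},\qquad
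H=K^*K=\sum_kw_kR_k^*R_k,\qquad G=\sum_kw_kR_kR_k^*.
\]
The method passes to coordinates in which $H$ is close to the identity.

\medskip
\noindent\textbf{Algorithm 1} (balanced quadrature).
\begin{enumerate}
\item For each $k$, compute $R_k$ \emph{row by row}, by solving $y^*(z_kI-A)=e_i^*$ for $i=1,\ldots,n$. Multiply the result by $\sqrt{w_k}$.
\item Reduce these $m$ blocks to one along a binary tree. At each level, stack the blocks in pairs and replace each pair by the $n\times n$ triangular factor of its QR factorization. Compute the singular values $D=\operatorname{diag}(d_1,\ldots,d_n)$ and the right singular vectors $V$ of the last block.
\item Form $V^*AV$, and then $C=D(V^*AV)D^{-1}$.
\item For each $k$, compute $Y_k=(z_kI-C)^{-1}$ \emph{column by column}. Form $Y=\sum_kw_kf_kY_k$ by pairwise summation.
\item Form $D^{-1}YD$, and return $F=V(D^{-1}YD)V^*$.
\end{enumerate}

In exact arithmetic $F=r(A)$. The cost is $2m$ inversions, $m-1$ QR factorizations of size $2n\times n$, one SVD and four matrix products. This is $O(mn^3)$ operations, as for the original method. The inversions within Step~1 are independent of each other, and so are those within Step~4. Step~2 uses the tall-skinny QR factorization \cite{Demmel12,Mori12}, since forming $H$ would square the condition number of $K$.

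\section{Roundoff error analysis}

Hats and $fl(\cdot)$ indicate computed quantities, except that $D$ and $C$ always denote the stored matrices. For vectors, $\|\cdot\|$ is the Euclidean norm, and $\preceq$ is the positive semidefinite order. We exclude overflow and underflow. The scalars $z_k$, $\sqrt{w_k}$ and $w_kf_k$ are assumed to be available with relative error $O(\uu)$.

\subsection{Sources of roundoff errors}

We fix $\epsilon=c(n)\uu\ge\uu$ such that the following statements hold.
\begin{itemize}
\item[(A1)] The computed solution of $(zI-B)y=e_j$ satisfies $(zI-B+\Delta B_j)\hat y=e_j$ with $\|\Delta B_j\|_2\le\epsilon(|z|+\|B\|_2)$, and likewise for row systems. The matrix $\Delta B_j$ may depend arbitrarily on $z$ and $j$.
\item[(A2)] The computed triangular factor of a $2n\times n$ matrix $W$ is an exact triangular factor of $W+\Delta W$, where $\|\Delta W\|_F\le\epsilon\|W\|_F$.
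\item[(A3)] The computed SVD of the last block $W$ satisfies $W+\Delta W=UDV^*$, where $U$ and $V$ are exactly unitary and $\|\Delta W\|_F\le\epsilon\|W\|_F$.
\item[(A4)] Multiplication by a weight, addition of two matrices and a diagonal similarity each cause a relative error of at most $\epsilon$ in every entry.
\item[(A5)] With $V$ from (A3), Step~3 gives $C=DV^*(A+\Delta A)VD^{-1}$ with $\|\Delta A\|_2\le\epsilon\|A\|_2$. In Step~5, $fl(\hat VW\hat V^*)=V(W+\Delta W)V^*$ with $\|\Delta W\|_F\le\epsilon\|W\|_F$.
\end{itemize}
Statements (A1)--(A4) are the standard bounds for Householder QR, the SVD and scalar arithmetic, with $c(n)$ a polynomial of low degree \cite[Chapters 3 and 19]{Higham02}, \cite[\S4.9]{LAPACK}. If Gaussian elimination is used in (A1), then $c(n)$ also contains the growth factor. The rounding of $z$ is included in $\Delta B_j$.

Statement (A5) follows from the standard bound $\|\hat V-V\|_2=O(\uu)$ and the bound for matrix products, after enlarging $c(n)$. Indeed, $fl(\hat V^*A\hat V)=V^*AV+O(\uu\|A\|_2)$. The scaling by $D$ then makes small relative errors in each entry, and these can be attributed to the entries of $fl(\hat V^*A\hat V)$. Thus the bound on $\Delta A$ does not depend on $\kappa_2(D)$.

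Throughout this section, we put
\[
\ell=\lceil\log_2m\rceil+5,\qquad \kappa=\max_k\,(|z_k|+\|A\|_2)\|R_k\|_2\ge1,
\]
and assume that
\begin{equation}
12\sqrt n\,\ell\epsilon\kappa\le1.
\label{eq:hyp}
\end{equation}
In particular, $\sqrt n\,\epsilon\kappa\le1/60$ and $(1+\epsilon)^\ell-1\le2\ell\epsilon$.

Let $T=DV^*$ and $A'=A+\Delta A$. We show in Section~3.2 that $T$ and all $z_kI-A'$ are nonsingular. By (A5), $C=TA'T^{-1}$ holds exactly. Therefore the computed result can be written as
\begin{equation}
\hat F=r(A')+E_1+E_2,\qquad
E_1=\sum_kw_kf_kVD^{-1}(\hat Y_k-Y_k)DV^*.
\label{eq:split}
\end{equation}
Here $E_1$ is due to the inversions in Step~4, and $E_2$ to the summation and Step~5. The errors of Steps~1 and~2 enter only through $T$, which we examine first.

\subsection{Evaluation of the computed transformation $T$}

Let $\hat y_i^*$ be the $i$th row of $\hat R_k$. By (A1), $\hat y_i^*=(e_i^*-\hat y_i^*\Delta B_i)R_k$. Since $\|\Delta B_i\|_2\|R_k\|_2\le\epsilon\kappa\le1/60$, we have $\|\hat y_i\|\le2\|R_k\|_2$, and so $\|\Delta B_i^*\hat y_i\|\le2\epsilon\kappa$. Hence
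\begin{equation}
\hat R_k=(I-\Theta_k)R_k,\qquad\|\Theta_k\|_2\le2\sqrt n\,\epsilon\kappa\le\tfrac1{30}.
\label{eq:left}
\end{equation}
The error is a factor on the left, which is why Step~1 works by rows. Let $K_1$ be the stack of the blocks $\sqrt{w_k}\hat R_k$. Then \eqref{eq:left} gives $\|K_1x-Kx\|\le\|Kx\|/30$ for every $x$, and $\|K_1\|_F\le\frac{31}{30}\|K\|_F$.

The matrix $T$ is obtained from $K_1$ in $\ell-3$ stages: the multiplication by the weights, the levels of the tree, and the SVD. By (A2)--(A4), each stage replaces the current stack $W$ by a matrix $W_{\rm new}$ such that
\[
\|W_{\rm new}x\|=\|(W+\Delta W)x\|\quad\text{for all }x,\qquad\|\Delta W\|_F\le\epsilon\|W\|_F.
\]
In particular, $\|W_{\rm new}\|_F\le(1+\epsilon)\|W\|_F$. Summing over the stages, we obtain
\[
\bigl|\,\|Tx\|-\|K_1x\|\,\bigr|\le2\ell\epsilon\|K_1\|_F\|x\|.
\]
Next, $\|R_kx\|\ge\|x\|/(|z_k|+\|A\|_2)\ge\|R_k\|_2\|x\|/\kappa$, so $\|K\|_F\|x\|\le\sqrt n\,\kappa\|Kx\|$. Together with \eqref{eq:hyp}, these estimates give $\bigl|\,\|Tx\|-\|Kx\|\,\bigr|\le(\frac{31}{180}+\frac1{30})\|Kx\|$. Thus
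\begin{equation}
\tfrac34\|Kx\|\le\|Tx\|\le\tfrac54\|Kx\|\qquad\text{for all }x.
\label{eq:TK}
\end{equation}

Let $R'_k$ and $K'$ be defined like $R_k$ and $K$, with $A'$ in place of $A$. Since $\|R_k\|_2\|\Delta A\|_2\le1/60$, they exist, and
\begin{equation}
R_k=(I-R_k\Delta A)R_k'=R_k'(I-\Delta A\,R_k).
\label{eq:RR}
\end{equation}
The first equality shows that $\frac{59}{60}\|K'x\|\le\|Kx\|\le\frac{61}{60}\|K'x\|$. By \eqref{eq:TK},
\begin{equation}
\tfrac1{\sqrt2}\|K'x\|\le\|Tx\|\le\sqrt2\,\|K'x\|\qquad\text{for all }x.
\label{eq:TK2}
\end{equation}
If $B$ commutes with $A'$, then it commutes with every $R_k'$, so $\|K'Bx\|\le\|B\|_2\|K'x\|$. By \eqref{eq:TK2}, this implies $\|TBT^{-1}\|_2\le2\|B\|_2$. Taking $B=A'$ and $B=R_k'$, we get
\begin{equation}
\|C\|_2\le2.04\|A\|_2,\qquad\|Y_k\|_2\le2.04\|R_k\|_2.
\label{eq:C}
\end{equation}
With $s_k=|z_k|+\|C\|_2$, it follows that
\begin{equation}
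\epsilon s_k\|Y_k\|_2\le5\epsilon\kappa\le\tfrac1{12}.
\label{eq:safe}
\end{equation}
So the shifted matrices in Step~4 are numerically nonsingular, however ill-conditioned $T$ is.

\subsection{Evaluation of $E_1$}

Put
\[
a_k=\|R_k'T^{-1}\|_F,\qquad b_k=\|TR_k'\|_F,\qquad\Phi=\sum_kw_ks_ka_kb_k.
\]
Since $Y_k=TR_k'T^{-1}$ and $V$ is unitary, we also have $a_k=\|D^{-1}Y_k\|_F$ and $b_k=\|Y_kD\|_F$.

Let $y_j$ and $\hat y_j$ now denote the $j$th columns of $Y_k$ and $\hat Y_k$. By (A1), $\hat y_j-y_j=-Y_k\Delta B_j\hat y_j$ with $\|\Delta B_j\|_2\le\epsilon s_k$. By \eqref{eq:safe}, $\|\hat y_j\|\le2\|y_j\|$. Because $D$ is diagonal, the $j$th column of $D^{-1}(\hat Y_k-Y_k)D$ is $d_jD^{-1}(\hat y_j-y_j)$. Its norm is at most $2\epsilon s_k\|D^{-1}Y_k\|_2\|d_jy_j\|$. Summing the squares over $j$, we obtain
\begin{equation}
\|D^{-1}(\hat Y_k-Y_k)D\|_F\le2\epsilon s_ka_kb_k,\qquad\text{and hence}\qquad\|E_1\|_F\le2\epsilon\Phi.
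\label{eq:E1}
\end{equation}

Without balancing, both $a_k$ and $b_k$ would be resolvent norms. With it, \eqref{eq:TK2} gives
\[
\sum_kw_ka_k^2=\|K'T^{-1}\|_F^2\le2n.
\]
The second equality in \eqref{eq:RR} gives $b_k\le\frac{60}{59}\|TR_k\|_F$. Since $T^*T\preceq2H$ by \eqref{eq:TK},
\[
\sum_kw_kb_k^2\le\bigl(\tfrac{60}{59}\bigr)^2\tr(T^*TG)\le2\bigl(\tfrac{60}{59}\bigr)^2\tr(HG).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}
\sum_kw_ka_kb_k\le2.04\sqrt{n\tr(HG)}.
\label{eq:ab}
\end{equation}
Both $H$ and $G$ are quadratic in the resolvent. Nevertheless, we shall see that the resolvent identity makes $\sqrt{\tr(HG)}$ only linear in it.

\subsection{Evaluation of $E_2$}

From $D^{-1}Y_kD=(D^{-1}Y_k)(z_kI-C)(Y_kD)$ we get $\|D^{-1}Y_kD\|_F\le s_ka_kb_k$. With \eqref{eq:E1}, this gives
\[
\sum_kw_k\|D^{-1}\hat Y_kD\|_F\le(1+2\epsilon)\Phi.
\]
Each entry of $\hat Y_k$ passes through one multiplication by a weight, at most $\ell-5$ additions and one diagonal similarity. By (A4), it is thereby multiplied by at most $\ell-3$ factors $1+\xi$ with $|\xi|\le\epsilon$. Such entrywise factors commute with the scaling by $D$. The final transformation adds a normwise relative error $\epsilon$ by (A5). Therefore
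\begin{equation}
\|E_2\|_F\le\{(1+\epsilon)^{\ell-2}-1\}(1+2\epsilon)\Phi.
\label{eq:E2}
\end{equation}

\subsection{Total roundoff error for a general rule}

Adding \eqref{eq:E1} and \eqref{eq:E2}, we obtain from \eqref{eq:split}
\begin{equation}
\|\hat F-r(A')\|_F\le\{(1+\epsilon)^\ell-1\}\Phi\le2\ell\epsilon\Phi.
\label{eq:total}
\end{equation}
Let $\Gamma$ be the $m\times m$ matrix with zero diagonal and $\Gamma_{jk}=\sqrt{w_jw_k}/(z_j-z_k)$ for $j\ne k$. It depends only on the quadrature rule.

\begin{Thm}
\label{thm:general}
Assume (A1)--(A5) and \eqref{eq:hyp}, and let $\zeta=\max_k|z_k|$. Then there is a matrix $\Delta A$ with $\|\Delta A\|_2\le\epsilon\|A\|_2$, independent of the coefficients $f_k$, such that the output of Algorithm~1 satisfies
\[
\|\hat F-r(A+\Delta A)\|_F\le9n\ell\epsilon\,(\zeta+\|A\|_2)\,\mu,\qquad
\mu=2\|\Gamma\|_2\max_k\|R_k\|_2+\max_kw_k\|R_k^2\|_2.
\]
If $\|R(z)\|_2\le M$ on the discs $|z-z_k|\le w_k$, then $\mu\le(1+2\|\Gamma\|_2)M$.
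\end{Thm}

\begin{proof}
Let $\mathcal L=K\,(\sqrt{w_1}R_1,\ldots,\sqrt{w_m}R_m)$. This matrix has rank at most $n$, and $\|\mathcal L\|_F^2=\tr(HG)$. Its $(j,k)$ block is $\sqrt{w_jw_k}R_jR_k$, which equals $\Gamma_{jk}(R_k-R_j)$ for $j\ne k$ by the resolvent identity. With $\mathcal R=\operatorname{diag}(R_1,\ldots,R_m)$, we thus have
\[
\mathcal L=(\Gamma\otimes I)\mathcal R-\mathcal R(\Gamma\otimes I)+\operatorname{diag}(w_1R_1^2,\ldots,w_mR_m^2).
\]
Hence $\|\mathcal L\|_2\le\mu$ and $\tr(HG)\le n\mu^2$. By \eqref{eq:ab} and \eqref{eq:total},
\begin{equation}
\|\hat F-r(A')\|_F\le4.08\,n\ell\epsilon\,(\zeta+\|C\|_2)\,\mu,
\label{eq:general}
\end{equation}
and the first claim follows from \eqref{eq:C}. Steps~1--3 do not involve the $f_k$, so neither does $\Delta A$. The last claim is Cauchy's estimate for $dR/dz=-R^2$.
\end{proof}

The factor $\|\Gamma\|_2$ is modest for evenly spread nodes. For example, if $|z_j-z_k|\ge\min(|j-k|,m-|j-k|)\max_iw_i$ for all $j$ and $k$, then row and column sums give $\|\Gamma\|_2\le2(1+\log m)$. For a circle enclosing the spectrum, the term $\|A\|_2$ can be removed from the bound as well.

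\begin{Cor}
\label{cor:circle}
Let $\zeta>0$ and $0<q<1$. Suppose that $f$ is analytic with $|f|\le1$ on $|z|\le\zeta/q$, and that $R(z)$ exists with $\|R(z)\|_2\le M$ on $|z|\ge q\zeta$. Take $z_k=\zeta e^{2\pi\ii k/m}$, $w_k=\zeta/m$ and $f_k=z_kf(z_k)/\zeta$. Assume (A1)--(A5), $q^{m-1}\le\epsilon$ and $12\sqrt n\,\ell\epsilon(\zeta+\|A\|_2)M\le1$. Then
\[
\|\hat F-f(A+\Delta A)\|_F\le45\,n\ell\epsilon\,\zeta M,\qquad\|\Delta A\|_2\le\epsilon\|A\|_2.
\]
\end{Cor}

\begin{proof}
Condition \eqref{eq:hyp} holds. Since $q^{m-1}\le1/60<(1-1/m)^{m-1}$, the discs in Theorem~\ref{thm:general} lie in $|z|\ge q\zeta$. Up to a unitary diagonal factor, $m\Gamma$ is the circulant matrix with off-diagonal entries $1/(1-e^{2\pi\ii(k-j)/m})$. Its eigenvalues are $p-(m-1)/2$ for $0\le p\le m-1$. Hence $\|\Gamma\|_2\le1/2$ and $\mu\le2M$.

The resolvent of $A'$ is bounded by $2M$ on $|z|\ge q\zeta$, so Cauchy's formula gives $\|(A'/\zeta)^m\|_2\le2q^{m+1}\zeta M\le1/30$. From $\sum_k(z_k/m)R_k'=(I-(A'/\zeta)^m)^{-1}$ and the Cauchy--Schwarz inequality, we get $\|x\|\le\frac{31}{30}\sqrt\zeta\,\|K'x\|$. Since $R_k'A'=z_kR_k'-I$,
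\[
\|K'A'x\|\le\zeta\|K'x\|+\sqrt\zeta\,\|x\|\le\tfrac{61}{30}\zeta\|K'x\|.
\]
By \eqref{eq:TK2}, $\|C\|_2\le4.1\zeta$. So the right-hand side of \eqref{eq:general} is at most $42n\ell\epsilon\zeta M$.

Finally, $zf(z)(zI-A')^{-1}$ has mean value $f(A')$ on $|z|=\zeta$ and is bounded by $2\zeta M/q$ on $q\zeta\le|z|\le\zeta/q$. Summing Cauchy's bounds for the Laurent coefficients whose indices are nonzero multiples of $m$, we obtain $\|r(A')-f(A')\|_2\le4\zeta Mq^{m-1}/(1-q^m)\le5\epsilon\zeta M$. As $\ell\ge5$, the claim follows.
\end{proof}

\subsection{Total error for the matrix sign function}

Since the sign is invariant under positive scaling, we now assume $\|A\|_2\le1$. Let $0<\theta\le1$ and $M$ be such that
\begin{equation}
\|R(z)\|_2\le M\quad\text{on the double sector}\quad\Sigma_\theta=\{\pm\ii te^{\ii\psi}:t\ge0,\ |\psi|\le\theta\}.
\label{eq:sector}
\end{equation}
Note that $M\ge\|A^{-1}\|_2\ge1$. By Lemma~\ref{lem:sector} in the Appendix, one admissible choice for every $A$ is
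\begin{equation}
M=\frac2{d_A},\qquad\theta=\frac{\theta_0}{6n},\qquad\text{where }\theta_0=\min_i\arcsin\frac{|\re\lambda_i|}{|\lambda_i|}.
\label{eq:choice}
\end{equation}
We set the parameters of \eqref{eq:DE} as follows:
\begin{equation}
L=\log\frac{50M^2}{\uu},\quad
\delta=\arctan\frac{\theta}{\frac\pi2+\log2M},\quad
h=\frac{2\pi\delta}L,\quad
N=\Bigl\lceil\frac1h\operatorname{arsinh}\frac{2L}\pi\Bigr\rceil.
\label{eq:param}
\end{equation}
Thus $N=O(\theta^{-1}\log(2M)\,L\log L)$. Let $\tau=\sum_i|\lambda_i|\le n\rho(A)$. The next theorem is our main result. It includes the discretization and truncation errors, and no terms of higher order in $\uu$ are neglected.

\begin{Thm}
\label{thm:sign}
Let $\|A\|_2\le1$. Assume (A1)--(A5), \eqref{eq:sector} and
\begin{equation}
48\sqrt n\,\ell\epsilon M\le1.
\label{eq:hyp2}
\end{equation}
Let $\hat S$ be the output of Algorithm~1 for the rule given by \eqref{eq:DE} and \eqref{eq:param}. Then there is a matrix $\Delta A$ with $\|\Delta A\|_2\le\epsilon\|A\|_2$ such that $\sign(A+\Delta A)$ is defined and
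\[
\|\hat S-\sign(A+\Delta A)\|_F\le\eta,\qquad\text{where }\eta=180\,n\ell L\,\epsilon\,\tau M.
\]
\end{Thm}

\begin{proof}
By \eqref{eq:hyp2}, $\uu\le\epsilon\le1/(240M)$. Hence $L\ge9$, $\cos\delta\ge0.9$ and $h\le1/3$.

\emph{Resolvent bound.} Let $\|B-A\|_2\le\epsilon$. By Neumann series, $\|(zI-B)^{-1}\|_2$ is at most $1.01M$ on $\Sigma_\theta$, at most $2.02M$ for $|z|\le1/(2M)$, and at most $1/(|z|-1-\epsilon)$ for $|z|\ge2$. On the union of these three sets, we therefore have
\begin{equation}
\|(zI-B)^{-1}\|_2\le\frac{4M}{1+|z|}.
\label{eq:decay}
\end{equation}
Taking $B=A$ gives $\kappa\le4M$, so \eqref{eq:hyp} holds and the preceding analysis applies. Taking $B=A'$ shows that $\sign(A')$ is defined.

\emph{Discretization.} Define the continuous Gramians
\begin{equation}
H_c=\frac1\pi\int_{-\infty}^\infty R(\ii t)^*R(\ii t)\,dt,\qquad
G_c=\frac1\pi\int_{-\infty}^\infty R(\ii t)R(\ii t)^*\,dt.
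\label{eq:Hc}
\end{equation}
The matrices $\sign(A')$, $H_c$ and $G_c$ are the integrals over $(0,\infty)$ of the rational functions
\[
\frac2\pi A'(\ii tI-A')^{-1}(-\ii tI-A')^{-1},\qquad
\frac1\pi\sum_\pm R(\pm\ii\bar t)^*R(\pm\ii t),\qquad
\frac1\pi\sum_\pm R(\pm\ii t)R(\pm\ii\bar t)^*
\]
of $t$, and their DE approximations are $r(A')$, $H$ and $G$. By \eqref{eq:decay}, each function satisfies the hypothesis of Lemma~\ref{lem:DE} with $\gamma=11M^2$. Since $4.3\cdot11M^2e^{-L}\le\uu$,
\begin{equation}
\|r(A')-\sign(A')\|_2\le\uu,\qquad\|H-H_c\|_2\le\uu,\qquad\|G-G_c\|_2\le\uu.
\label{eq:disc}
\end{equation}
All singular values of $R(\ii t)$ are at least $1/(1+|t|)$, so $H_c\succeq\frac2\pi I$ and $G_c\succeq\frac2\pi I$. It follows that $0.99H_c\preceq H\preceq1.01H_c$ and $G\preceq1.01G_c$.

\emph{Bounds on $T$ and $C$.} Lemma~\ref{lem:gram}(a) and \eqref{eq:ab} now give
\begin{equation}
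\sum_kw_ka_kb_k\le2.04\cdot2.02\,nM.
\label{eq:ab2}
\end{equation}
By \eqref{eq:TK}, $\frac49H_c\preceq T^*T\preceq\frac94H_c$. Lemma~\ref{lem:gram}(a) and (b) give $\tr H_c\le\tau\tr(H_cG_c)\le4n\tau M^2$. Using also parts (b) and (c), we obtain
\begin{equation}
\|T\|_F\le3\sqrt{n\tau}\,M,\qquad\|T^{-1}\|_2\le\tfrac32\sqrt\tau,\qquad\|TAT^{-1}\|_2\le\tfrac94\sqrt2\,\tau.
\label{eq:Tnorm}
\end{equation}
Consequently, by \eqref{eq:hyp2},
\[
\|C\|_2\le\|TAT^{-1}\|_2+\epsilon\|T\|_2\|T^{-1}\|_2\le\tfrac94\sqrt2\,\tau+\tfrac92\sqrt n\,\epsilon M\tau\le4\tau.
\]

\emph{Bound on $\Phi$.} For the nodes with $|z_k|\le8\tau$ we have $s_k\le12\tau$. By \eqref{eq:ab2}, they contribute at most $50n\tau M$ to $\Phi$. For the other nodes, $s_k\le\frac32|z_k|$ and $\|Y_k\|_2\le2/|z_k|$. Then \eqref{eq:Tnorm} gives
\[
a_k=\|T^{-1}Y_k\|_F\le\frac{3\sqrt{n\tau}}{|z_k|},\qquad
b_k=\|Y_kT\|_F\le\frac{6\sqrt{n\tau}\,M}{|z_k|},
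\]
so $s_ka_kb_k\le27n\tau M/|z_k|$. Since $\cosh$ is convex and $(N+\frac12)h\le\operatorname{arsinh}(2L/\pi)+\frac12$,
\[
\sum_{k=1}^m\frac{w_k}{|z_k|}=h\sum_{j=-N}^N\cosh jh\le2\sinh\bigl((N+\tfrac12)h\bigr)\le2\sqrt e\Bigl(1+\frac{2L}\pi\Bigr)\le3L.
\]
Thus $\Phi\le(50+81L)n\tau M\le87Ln\tau M$. By \eqref{eq:total} and \eqref{eq:disc},
\[
\|\hat S-\sign(A')\|_F\le174\,n\ell L\epsilon\tau M+\sqrt n\,\uu.
\]
Finally, $|\lambda_i|\ge1/M$, so $\tau M\ge1$ and the right-hand side is at most $\eta$.
\end{proof}

With the choice \eqref{eq:choice}, we have $\tau M\le2n\rho(A)/d_A$. Also $\theta_0\ge d_A$, because $|\re\lambda_i|\ge d_A$ and $|\lambda_i|\le1$. Hence $\ell=O(\log(nL/d_A))$, and Theorem~\ref{thm:sign} gives \eqref{eq:main}. For polynomial $c(n)$, condition \eqref{eq:hyp2} is met by a mantissa of
\begin{equation}
\log_2(1/d_A)+O\bigl(\log n+\log\log(4/d_A)\bigr)
\label{eq:bits}
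\end{equation}
bits. For comparison, when $\uu\ge d_A$ there is a perturbation of norm at most $\uu$ that makes the sign undefined.

\section{Consequences and an example}

We keep the assumptions of Theorem~\ref{thm:sign} and put $\alpha=\min_i|\re\lambda_i|$.

First, let $A=X\Lambda X^{-1}$ be diagonalizable. Every eigenvalue is at distance at least $\alpha/2$ from $\Sigma_{\theta_0/2}$, so we may take $\theta=\theta_0/2$ and $M=2\kappa_2(X)/\alpha$. Then
\[
\eta=360\,n\ell L\,\epsilon\,\kappa_2(X)\,\frac\tau\alpha,
\]
and $\tau/\alpha\le n\kappa_2(\Lambda)$ if the eigenvalues are real. For general $A$, the choice \eqref{eq:choice} and Lemma~\ref{lem:sector}(b) give
\[
\tau M\le16n\,\frac\tau\alpha\int_{-3}^3\|R(\ii t)\|_2\,dt.
\]
This integral, multiplied by $\uu$, is the size of the usual bound for merely adding up exact resolvents. Apart from logarithms and powers of $n$, our bound exceeds it by at most $\tau/\alpha$, a factor that depends only on the eigenvalues.

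Second, let $A_\pm$ be the restrictions of $A$ to the ranges of $P_\pm$, both assumed nonzero, and let $d_0=\min(d_{A_+},d_{A_-})$. Then $\|R(\ii t)\|_2\le(\|P_+\|_2+\|P_-\|_2)/d_0\le2\|\sign(A)\|_2/d_0$. The choice \eqref{eq:choice} therefore gives
\[
\eta\le720\,n\ell L\,\epsilon\,\frac\tau{d_0}\,\|\sign(A)\|_2.
\]
So, under \eqref{eq:hyp2} and up to the logarithmic factors, the method is mixed forward--backward stable in the sense of \cite[\S1.5]{Higham02} whenever $\tau/d_0$ is moderate. The constant does not depend on the angle between the two invariant subspaces.

Third, $\hat S$ can be used to split the spectrum. Since $\tau\le n$, the extra condition in the next corollary is also met by a precision of the form \eqref{eq:bits}.

\begin{Cor}
\label{cor:split}
In Theorem~\ref{thm:sign}, suppose that $\sqrt n\,\eta<1$. Then the integer $p$ nearest to $(n+\re\tr\hat S)/2$ is the number of eigenvalues of $A$ in the right half-plane. If the columns of $U$ are the first $p$ left singular vectors of $(I+\hat S)/2$, then
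\[
\|AU-U(U^*AU)\|_2\le(\epsilon+2\eta)\|A\|_2.
\]
\end{Cor}

\begin{proof}
Since $\|\Delta A\|_2<d_A$, the matrices $A$ and $A'$ have the same number of eigenvalues in the right half-plane. Let $P'=(I+\sign(A'))/2$ and $\hat P=(I+\hat S)/2$. Then $\|\hat P-P'\|_F\le\eta/2$, so their traces differ by less than $1/2$. This proves the first claim.

Let $\Pi=UU^*$, and let $\Pi'$ be the orthogonal projector onto the range of $P'$. As $P'$ has rank $p$, we have $\|(I-\Pi)\hat P\|_2\le\eta/2$, and so $\|(I-\Pi)P'\|_2\le\eta$. Since $\Pi'=P'\Pi'$ and the ranks are equal, $\|\Pi-\Pi'\|_2=\|(I-\Pi)\Pi'\|_2\le\eta$. Finally, $(I-\Pi')A\Pi'=-(I-\Pi')\Delta A\,\Pi'$, which gives $\|(I-\Pi)A\Pi\|_2\le(\epsilon+2\eta)\|A\|_2$.
\end{proof}

We close with an example, which shows what balancing gains within the error model and that the factor $\tau M$ has the right order. Let
\[
A=\begin{pmatrix}\lambda&1/2\\0&\lambda\end{pmatrix},\qquad0<\lambda\le\tfrac14.
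\]
We may take $\theta=\pi/4$ and $M=2/\lambda^2$, so that $\tau M=4/\lambda$. Assume \eqref{eq:hyp2}. Here $\sign(A+\Delta A)=I$ whenever $\|\Delta A\|_2<\lambda^2/2$, so no error can be explained as a small backward error. Theorem~\ref{thm:sign} gives the forward bound
\begin{equation}
\|\hat S-I\|_F\le1440\,\ell L\,\epsilon/\lambda.
\label{eq:ex1}
\end{equation}
The $(1,2)$ entry of $R_k$ is $v_k=\frac12(z_k-\lambda)^{-2}$. By \eqref{eq:disc},
\begin{equation}
\sum_kw_k|v_k|^2=H_{22}-H_{11}\ge\frac1{8\lambda^3}-2\uu\ge\frac1{10\lambda^3}.
\label{eq:ex2}
\end{equation}

Suppose that the same rule is evaluated without balancing. Statement (A1) allows the backward error $-\xi_ke_2e_1^*$ at the $k$th node, where $|\xi_k|=\epsilon/2$ and the phase is chosen so that $\xi_kv_k^2>0$. This changes $v_k$ by $\xi_kv_k^2/(1-\xi_kv_k)$. Since $|\xi_kv_k|<1$, the real part of the change is at least $\epsilon|v_k|^2/4$. If all other operations are exact, then by \eqref{eq:disc} and \eqref{eq:ex2} the result differs from $I$ by at least
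\[
\frac{\epsilon}{40\lambda^3}-\uu\ge\frac\epsilon{110\lambda^3}.
\]
For $\lambda=\epsilon^{1/3}$ and small $\uu$, this is an error of order one, while \eqref{eq:ex1} is of order $\epsilon^{2/3}$ up to logarithms.

Now suppose that the resolvents are exact, except that each $v_k$ is changed by a relative amount $\uu$. Since $|v_k|\le1/(2\lambda^2)$, \eqref{eq:ex2} shows that the sum can change by
\[
\uu\sum_kw_k|v_k|\ge\frac{\uu}{5\lambda}=\frac{\uu\,\tau M}{20}.
\]
On this family, the bound of Theorem~\ref{thm:sign} is therefore, up to constants and logarithms, the worst-case effect of one such perturbation per resolvent. Both lower bounds concern errors that the model permits, not those of a particular implementation.

\section{Conclusion}

We have shown that a preliminary pass over the sample points supplies coordinates in which the DE-based method is much less sensitive to rounding. Under the standard error model, and whenever $\uu\lesssim d_A/\|A\|_2$, the result is the sign of a matrix near $A$ plus an error that is linear in the resolvent norm. The same construction applies to other sums of shifted inverses. Our analysis is a worst-case one, and we have not tested the algorithm numerically. Two questions remain open. One is whether the factor $\tau/\alpha$ can be removed for matrices whose eigenvalues lie on many scales. The other is whether a bounded number of further passes can bring the error down to the level of $\uu\|\sign(A)\|_2$ for every matrix in this range.

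\section*{Appendix A}

\begin{Lem}
\label{lem:sector}
Let $\|A\|_2\le1$ and $d_A>0$. Let $\theta_0$ be as in \eqref{eq:choice} and $\alpha=\min_i|\re\lambda_i|$. Then:
\begin{itemize}
\item[(a)] $\|R(z)\|_2\le2/d_A$ on $\Sigma_{\theta_0/(6n)}$;
\item[(b)] $\displaystyle\frac1{d_A}\le\frac{8n}\alpha\int_{-3}^3\|R(\ii t)\|_2\,dt$.
\end{itemize}
\end{Lem}

\begin{proof}
Let $\beta(z)=\prod_{\re\lambda_i>0}(z-\lambda_i)/(z+\bar\lambda_i)$. The function $\beta(z)R(z)$ is analytic in the closed right half-plane and vanishes at infinity, and $|\beta|=1$ on the imaginary axis. The maximum principle and the inequality $|z+\bar\lambda_i|\le|z-\lambda_i|+2\re z$ give
\begin{equation}
\|R(z)\|_2\le\frac1{d_A}\prod_{\re\lambda_i>0}\Bigl(1+\frac{2\re z}{|z-\lambda_i|}\Bigr)\qquad(\re z\ge0).
\label{eq:blaschke}
\end{equation}
The left half-plane is treated by replacing $A$ with $-A$.

(a) For $z\ne0$ in the sector with $\re z\ge0$, we have $\re z\le|z|\theta_0/(6n)$ and $|z-\lambda_i|\ge|z|\sin(5\theta_0/6)\ge5|z|\theta_0/(3\pi)$. So the product in \eqref{eq:blaschke} is at most $(1+\pi/(5n))^n<2$. The case $z=0$ is clear.

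(b) For $0\le\re z\le\alpha/(4n)$, the product is at most $(1+2/(3n))^n<2$. By Cauchy's estimate, $t\mapsto R(\ii t)$ has Lipschitz constant at most $8n/(\alpha d_A)$. The maximum $1/d_A\ge1$ of $\|R(\ii t)\|_2$ is attained at some $t_0$ with $|t_0|\le2$, since $\|R(\ii t)\|_2<1$ for $|t|>2$. Hence $\|R(\ii t)\|_2\ge(1-8n|t-t_0|/\alpha)/d_A$. Integration over $|t-t_0|\le\alpha/(8n)$ gives the claim.
\end{proof}

\begin{Lem}
\label{lem:DE}
Let $M\ge1$ and $0<\theta\le1$, and let the parameters be as in \eqref{eq:param}, with $L\ge9$. Suppose that a matrix function $g$ is analytic and satisfies $\|g(t)\|_2\le\gamma/(1+|t|)^2$ on
\[
\Omega=\{|\arg t|\le\theta\}\cup\{|t|\le1/(2M)\}\cup\{|t|\ge2\}.
\]
Then
\[
\Bigl\|\int_0^\infty g(t)\,dt-h\sum_{j=-N}^Ng(\phi(jh))\phi'(jh)\Bigr\|_2\le4.3\,\gamma e^{-L}.
\]
\end{Lem}

\begin{proof}
Let $x=a+\ii b$ with $|b|\le\delta$. Then $\log|\phi(x)|=\frac\pi2\sinh a\cos b$, and $\phi(x)$ has the argument $\frac\pi2\cosh a\sin b$. The modulus of this argument is at most $(\frac\pi2+\bigl|\log|\phi(x)|\bigr|)\tan\delta$, which is at most $\theta$ when $1/(2M)\le|\phi(x)|\le2$. So $\phi$ maps the strip into $\Omega$. Moreover,
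\[
|\phi'(x)|\le\frac\pi2|\phi(x)|\cosh a=\frac1{\cos b}\,\frac{\partial|\phi(x)|}{\partial a}.
\]
Hence $g(\phi(x))\phi'(x)$ is analytic in the strip and tends to zero uniformly as $|a|\to\infty$. The integral of its norm along any horizontal line in the strip is at most $\gamma/\cos\delta\le\gamma/0.9$.

For a scalar function with these properties and with line integrals bounded by $\gamma_1$, the infinite trapezoidal rule has error at most $2\gamma_1/(e^{2\pi\delta/h}-1)$ \cite[Theorem 5.1]{Trefethen14}. Applying this to $v_1^*g(\phi(x))\phi'(x)v_2$ for unit vectors $v_1$ and $v_2$, we find that the discretization error is at most $2.3\gamma e^{-L}$.

On the real line, the function
\[
\frac{\phi'(x)}{(1+\phi(x))^2}=\frac{\pi\cosh x}{8\cosh^2(\frac\pi4\sinh x)}
\]
is even. It decreases for $x\ge0$, because its logarithmic derivative is
\[
\tanh x-\tfrac\pi2\cosh x\,\tanh(\tfrac\pi4\sinh x)\le(1-\tfrac{\pi^2}8)\tanh x\le0.
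\]
So the terms with $|j|>N$ contribute at most $2\gamma\int_{Nh}^\infty\phi'/(1+\phi)^2\,dx=2\gamma/(1+\phi(Nh))\le2\gamma e^{-L}$.
\end{proof}

\begin{Lem}
\label{lem:gram}
Suppose that $\|R(\ii t)\|_2\le M$ for all real $t$. Let $H_c$ and $G_c$ be defined by \eqref{eq:Hc}, and put $\tau=\sum_i|\lambda_i|$ and $\|x\|_c=(x^*H_cx)^{1/2}$. Then:
\begin{itemize}
\item[(a)] $\tr(H_cG_c)\le4nM^2$;
\item[(b)] $H_c\succeq I/\tau$ and $G_c\succeq I/\tau$;
\item[(c)] $\|Ax\|_c\le\sqrt2\,\tau\|x\|_c$ for all $x$.
\end{itemize}
\end{Lem}

\begin{proof}
Let $\Psi(s)=e^{sA}P_-$ for $s>0$ and $\Psi(s)=-e^{sA}P_+$ for $s<0$. Then $R(\ii t)=\int_{-\infty}^\infty\Psi(s)e^{-\ii ts}\,ds$. By Plancherel's theorem, convolution with $\Psi$ has norm at most $M$ on $L^2(\mathbb{R};\mathbb{C}^n)$, and
\[
H_c=2\int_{-\infty}^\infty\Psi(s)^*\Psi(s)\,ds,\qquad G_c=2\int_{-\infty}^\infty\Psi(s)\Psi(s)^*\,ds.
\]

(a) We have $\tr(H_cG_c)=4\iint\|\Psi(s)\Psi(s')\|_F^2\,ds\,ds'$. The integrand vanishes when $s$ and $s'$ have opposite signs. For $s,s'>0$, we have $\Psi(s)\Psi(s')=\Psi(s+s')$. Consider the integral operator on $L^2((0,\infty);\mathbb{C}^n)$ with this kernel. The left-hand expression shows that its rank is at most $\operatorname{rank}P_-$. The right-hand expression shows that it is a reflection followed by convolution with $\Psi$ and restriction to $(0,\infty)$, so its norm is at most $M$. The integral over $s,s'>0$ is its squared Hilbert--Schmidt norm, and is therefore at most $M^2\operatorname{rank}P_-$. In the same way, the integral over $s,s'<0$ is at most $M^2\operatorname{rank}P_+$.

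(b) Use the inner product $\langle x,y\rangle_c=y^*H_cx$. The ranges of $P_-$ and $P_+$ are orthogonal in it, because $\Psi(s)P_-$ and $\Psi(s)P_+$ have disjoint supports. For $x$ in the range of $P_-$,
\[
\re\langle Ax,x\rangle_c=\int_0^\infty\frac d{ds}\|e^{sA}x\|^2\,ds=-\|x\|^2.
\]
Similarly, $\re\langle Ax,x\rangle_c=\|x\|^2$ on the range of $P_+$. Represent the restriction of $A$ to either range in a basis that is orthonormal for $\langle\cdot,\cdot\rangle_c$, and let $Z_\pm$ be the Hermitian part of this matrix. We have just shown that $Z_\pm$ is definite. Hence
\begin{equation}
\|Z_\pm\|_2\le\|Z_\pm\|_F\le|\tr Z_\pm|=\sum|\re\lambda_i|\le\tau_\pm,\qquad\text{where }\tau_\pm=\sum|\lambda_i|,
\label{eq:Z}
\end{equation}
and the sums run over the eigenvalues of that restriction. So $\|x\|^2\le\tau_\pm\|x\|_c^2$ on each range. For general $x$, orthogonality gives
\[
\|x\|\le\sqrt{\tau_+}\,\|P_+x\|_c+\sqrt{\tau_-}\,\|P_-x\|_c\le\sqrt\tau\,\|x\|_c.
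\]
This is the claim for $H_c$. The claim for $G_c$ follows by replacing $A$ with $A^*$.

(c) By Schur's theorem, the basis can be chosen so that the restriction has the form $\Lambda_\pm+U_\pm$, with $\Lambda_\pm$ diagonal and $U_\pm$ strictly upper triangular. Then $\|Z_\pm\|_F^2=\sum(\re\lambda_i)^2+\frac12\|U_\pm\|_F^2$. By \eqref{eq:Z},
\[
\|\Lambda_\pm+U_\pm\|_F^2\le\sum|\lambda_i|^2+2\sum_{i\ne j}|\re\lambda_i|\,|\re\lambda_j|\le2\tau_\pm^2.
\]
Since the two ranges are orthogonal, the claim follows.
\end{proof}

\end{document}
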